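# The Price of Compressing the Download in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private federated learning (FL) can reach its optimal accuracy with one uploaded bit per client. Clients must still download the model, and we determine what it costs to compress this download. We consider i.i.d. clients with convex, 1-Lipschitz, 1-smooth losses on the unit ball of $\mathbb R^d$, free public randomness, privacy level $\epsilon\le1$, and sufficiently small excess risk $\alpha$.

Suppose the losses are polynomials of degree $\ell+1$ and each client downloads at most $b$ bits, where $\ell\le b\le d$, $\ell\le d/2$ and $\alpha\le c\,\ell^{-12}$. Then the optimal number of clients is
$$\frac{d}{\epsilon^2\alpha^2}\cdot\Theta\!\left(\frac db\right)^{\ell}.$$
For general smooth convex losses, the optimal total download is $\Theta(d^2/(\epsilon^2\alpha^2))$ bits, counting one bit for recruiting each client. The lower bounds allow arbitrary protocols and unlimited uploads. They cover returning clients under pure differential privacy (DP) and single-visit clients under concentrated DP. A lower bound with half the exponent holds for single-visit secure aggregation with Gaussian noise.

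Finally, suppose the losses are defined on all of $\mathbb R^d$, the output is unconstrained, and the population Hessian has trace at most $r$, where $r\ge1$. Then the optimal total download has the same form, with $d$ replaced by $\min\{d,r/\alpha\}$.

## 1 Introduction

In FL, a server trains a model on data that stay with the clients. The messages of a client can reveal its data, and messages as long as the model are expensive. A practical method must control both **privacy leakage** and **communication cost**.

Zhang, Xie and Yin (2024) address both with DPSFL, which builds on FetchSGD (Rothchild et al. 2020). Each client uploads a noisy sketch of its clipped gradient, and the server returns a *top-k* update. They measure compression over uploads and downloads together, and they motivate sketches by clients that participate only once. Such a client, however, has no earlier model to which it could apply an update. It needs some description of the current model. We ask how short this description can be when the reply must be private.

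**Challenge 1: Compressing the model without biasing the gradient.** A gradient evaluated at a compressed model is generally biased. Removing the bias enlarges the gradient estimate, and hence the clipping threshold and the noise. **Solution:** We send a $b$-bit sketch of the model. From it, a client with a polynomial loss forms an exactly unbiased gradient whose norm has a publicly known bound.

**Challenge 2: Ruling out every better protocol.** A client can compute anything from its loss and upload a message of any length, so bounds for particular compressors do not suffice. **Solution:** Privacy limits the total Fisher information in a client's replies. We show that the download limits how much of this information can be directed at the part of the loss that the server needs.

Write $n_0=d/(\epsilon^2\alpha^2)$, the order of the optimal number of clients when downloads are free. **The main contributions**, all in the setting of Section 3, are:

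- **The exchange rate between download and clients.** For polynomial losses of degree $\ell+1$, compressing the download from $d$ to $b$ bits multiplies the number of clients by $\Theta(d/b)^\ell$, in the range given in the abstract (Theorems 2 and 3). In particular, on worst-case quadratics, compression reduces the total download by at most a constant factor.
- **The total cost of smooth convex learning.** The optimal total download is $\Theta(dn_0)$, although $O(n_0)$ uploaded bits suffice (Theorem 5).
- **Secure aggregation.** With Gaussian noise and single-visit clients, $\sqrt{n_0}\cdot\Omega(d/b)^{\ell/2}$ clients are still needed (Theorem 4).
- **Dimension-free communication.** For unconstrained learning with Hessian trace at most $r$, one fixed sketch attains the optimal total download, in which $\min\{d,r/\alpha\}$ replaces $d$ (Theorem 6).

Privacy is the cause of these lower bounds. Without it, $O(1/\alpha^2)$ clients could upload their polynomials and download nothing.

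## 2 Related Work

### 2.1 Differentially Private Federated Learning

**Uploads.** The rate $n_0$ for locally private convex optimization goes back to Duchi, Jordan and Wainwright (2013); see also Acharya et al. (2021). For $\epsilon\le1$, public randomness reduces a private upload to one bit at constant cost (Bassily and Smith 2015; Chen, Kairouz and Özgür 2020). Chen et al. (2022) and Ullah et al. (2023) determine, up to logarithms, the upload needed for mean estimation under secure aggregation.

**Interaction.** Non-interactive protocols correspond to $b=0$ and can be exponentially weaker than interactive ones (Kasiviswanathan et al. 2011; Smith, Thakurta and Upadhyay 2017; Dagan and Feldman 2020). Our hard instance has one kind of client that knows where to look and another that knows what is there. This device comes from such separations, especially Joseph, Mao and Roth (2020). Our Fisher information bound follows Barnes, Chen and Özgür (2020).

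**In summary**, these works treat the download as either free or absent. We know of no earlier result that determines the trade-off between these extremes.

### 2.2 Communication-efficient Federated Learning

Bidirectional methods such as EF21-P (Gruntkowska, Tyurin and Richtárik 2023) use a model copy stored at each client. Dorfman et al. (2023) point out that a new client needs weights rather than updates, and they compress the weights in two parts. Tyurin (2025) proves download lower bounds for zero-respecting methods with random sparsifiers. Training in a random subspace was studied by Li et al. (2018), and Yue et al. (2023) and Shrivastava et al. (2024) relate sketch size to the Hessian spectrum.

Our use of hypercontractivity to limit what a short message reveals is borrowed from one-way communication complexity (Gavinsky et al. 2007; Klartag and Regev 2011).

**In summary**, the download lower bounds in this literature restrict the algorithm and do not involve privacy.

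## 3 Preliminaries

### 3.1 Learning Problem and Protocols

Let $B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. Let $\mathcal S$ be the class of convex $f:B\to\mathbb R$ whose gradient has norm at most 1 and is 1-Lipschitz. For $\ell\ge1$, let $\mathcal P_\ell\subset\mathcal S$ consist of the polynomials of degree at most $\ell+1$.

A fixed number $n$ of clients hold i.i.d. losses from an unknown distribution on the class, and $F=\mathbb Ef$. A protocol is **$\alpha$-accurate** if, for every such distribution, its output $\hat w\in B$ satisfies
$$\mathbb EF(\hat w)\le\min_BF+\alpha .$$

All parties share a free random string $R$, independent of the data, and may use private coins. A client knows only its index, its loss, $R$, and its own conversation with the server. It may speak once at the start and once after each message, which is a nonempty bit string. Protocols terminate on all inputs. The **download** $b_i$ is the total number of bits that client $i$ receives. The **total download** is $\sum_i(\mathbb Eb_i+1)$, maximized over distributions.

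Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letter $c$ denotes a small positive absolute constant that may change between occurrences, and constants in asymptotic notation are absolute.

### 3.2 Differential Privacy

**Definition 1.** Let $0<\epsilon\le1$. A protocol is **private** if one of the following holds for all clients, every $R$, and every pair of losses.

- *Returning clients.* For every sequence of server messages, the sequence of replies is $\epsilon$-DP. Replies are bit strings of any length.
- *Single-visit clients.* A client receives at most one message and then sends its only reply, which may be a real vector. For every message, the reply is $(\epsilon^2/2)$-zCDP.

Here $\epsilon$-DP bounds likelihood ratios by $e^\epsilon$. The condition $\rho$-zCDP bounds the Rényi divergence of every order $a>1$ by $\rho a$ (Bun and Steinke 2016). Both protect a client's whole loss. This is stronger than protecting one gradient coordinate, which is how the sensitivity of DPSFL is defined.

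### 3.3 Standard Tools

- **(T1) Banach's theorem.** A symmetric multilinear form on Euclidean space attains its norm at a tuple of equal unit vectors.
- **(T2)** A real polynomial of degree at most $\ell$ that is bounded by 1 on $[-1,1]$ has coefficients bounded by $3^\ell$.
- **(T3) Bonami's inequality.** If $g$ has degree at most $\ell$ on the uniform discrete cube, then $\|g\|_{L^{2s}}\le(2s-1)^{\ell/2}\|g\|_{L^2}$ for $s\ge1$.
- **(T4)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. A standard Gaussian $d\times b$ matrix has expected norm at most $\sqrt d+\sqrt b$.
- **(T5)** The unit ball and sphere of $\mathbb R^d$ have $\delta$-nets of size at most $(1+2/\delta)^d$. The ball has volume at most $(2\pi e/d)^{d/2}$.
- **(T6)** Run projected gradient descent from 0 on the ball of radius $D$, with step $D/(G\sqrt n)$ and directions $\hat g_t$ satisfying $\mathbb E\|\hat g_t\|^2\le G^2$. Then every $w^*$ in that ball satisfies $\frac1n\sum_t\mathbb E\langle\hat g_t,w_t-w^*\rangle\le DG/\sqrt n$.

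For a uniform unit vector $a\in\mathbb R^d$, put $\mu_d=\mathbb E|a_1|\ge\sqrt{2/(\pi d)}$. Rotation invariance gives
$$\mathbb E\big[\|w\|\operatorname{sign}\langle a,w\rangle\,a\big]=\mu_dw.\tag{1}$$

## 4 FL Based on Model Sketches (MSFL)

### 4.1 The Framework of MSFL

Fix $\ell\le b\le d$. For $f\in\mathcal P_\ell$, write
$$\nabla f(w)=\sum_{j=0}^\ell T_j(w,\dots,w),$$
where $T_j$ is symmetric, $j$-linear and $\mathbb R^d$-valued.

Each round uses a new client and new independent, public, uniform unit vectors $a,a_1,\dots,a_b$. Let $A$ have columns $a_1,\dots,a_b$. The clipping threshold of the round is
$$C=(\ell+1)\big(42\|A\|\sqrt{d/b}\,\big)^\ell .$$

**Algorithm 1 (client).**

1. Receive signs $s_1,\dots,s_b$ and set $x_i=s_ia_i/\mu_d$.
2. Let $U_j$ be the average of $T_j(x_{i_1},\dots,x_{i_j})$ over tuples of distinct indices. Set $g=\sum_{j=0}^\ell U_j$.
3. Clip: $g\leftarrow g/\max(1,\|g\|/C)$.
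4. Upload a random sign $s$ with mean $\tanh(\epsilon/2)\,(\|g\|/C)\operatorname{sign}\langle a,g\rangle$.

**Algorithm 2 (server).** Start at $w_1=0$. For $t=1,\dots,n$:

1. Send independent signs $s_i$ with means $\|w_t\|\operatorname{sign}\langle a_i,w_t\rangle$.
2. Receive $s$ and set $\hat g_t=Csa/(\mu_d\tanh(\epsilon/2))$.
3. Take the projected gradient step of (T6).

Return the average of $w_1,\dots,w_n$.

### 4.2 Privacy Analysis

Client steps 3 and 4, with server step 2, are a public-coin form of the randomizer of Duchi, Jordan and Wainwright. We call them the *one-bit randomizer*.

**Theorem 1.** For any public threshold $C$, the one-bit randomizer is $\epsilon$-DP. Its estimate is unbiased for the clipped vector and satisfies $\|\hat g\|^2\le8dC^2/\epsilon^2$. Hence MSFL is private in both senses of Definition 1.

*Proof.* Each sign has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these numbers is $e^\epsilon$. Unbiasedness follows from (1), and the norm bound from $\tanh(\epsilon/2)\ge0.46\epsilon$. Finally, $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP. ∎

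## 5 Convergence Analysis of MSFL

**Step 1. Show that clipping introduces no bias.**

**Lemma 1.** In step 2 of Algorithm 1, $\mathbb E[g\mid w_t,f]=\nabla f(w_t)$, and $\|g\|\le C$ always holds.

*Proof.* By (1), the $x_i$ are independent with mean $w_t$. This gives the first claim.

For unit vectors $e,w$, apply (T2) to $t\mapsto\langle e,\nabla f(tw)\rangle$ and then apply (T1). This gives $\|T_j(y_1,\dots,y_j)\|\le3^\ell\prod_i\|y_i\|$.

We remove repeated indices with random complex multipliers, an idea of Ortega-Cerdà, Ounaïes and Seip (2009). Let $\zeta_i=2e^{\mathrm i\vartheta_i}$, where the angles are independent with density $(1+\cos\vartheta)/(2\pi)$. Then $\mathbb E\zeta_i=1$, and $\mathbb E\zeta_i^k=0$ for $k\ge2$. With $z=\sum_i\zeta_ix_i$, it follows that
$$\sum_{\text{distinct}}T_j(x_{i_1},\dots,x_{i_j})=\mathbb E_\zeta T_j(z,\dots,z).$$
The real and imaginary parts of $z$ each have norm at most $2\sqrt b\|A\|/\mu_d$. The sum has $b(b-1)\cdots(b-j+1)\ge(b/e)^j$ terms. Therefore
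$$\|U_j\|\le3^\ell\Big(\frac{4e\|A\|}{\mu_d\sqrt b}\Big)^j\le3^\ell\big(14\|A\|\sqrt{d/b}\,\big)^j .$$
Since $\|A\|\ge1$ and $b\le d$, summing over $j$ proves the bound. ∎

**Step 2. Bound the noise.**

**Theorem 2.** Let $\ell\le b\le d$ and $\alpha\le1$. MSFL is $\alpha$-accurate on $\mathcal P_\ell$ with $n_0\cdot O(d/b)^\ell$ clients. Each client downloads $b$ bits and uploads one.

*Proof.* Multiplying the columns of $A$ by independent $\chi_d$ variables gives a standard Gaussian matrix $Z$. These variables have mean at least $\sqrt d/2$. By Jensen's inequality and (T4),
$$\mathbb E\|A\|^{2\ell}\le(4/d)^\ell\,\mathbb E\|Z\|^{2\ell}=2^{O(\ell)},$$
because $b,\ell\le d$. Thus $\hat g_t$ is unbiased for $\nabla F(w_t)$, and $\mathbb E\|\hat g_t\|^2\le(d/\epsilon^2)\,O(d/b)^\ell$. Apply (T6) and convexity. ∎

## 6 Optimality of MSFL

We first show that an accurate protocol must estimate a hidden matrix in one particular direction. We then bound the information that a client can give about that direction.

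### 6.1 Local Privacy

**Step 1. Reduce learning to estimation.**

Fix an integer $q$ with $\ell\le q\le d/2$. Put $K=\ell+1$ and $N=\binom q\ell$. The losses depend only on the first $2q$ coordinates, written $w=(x,y)\in\mathbb R^q\times\mathbb R^q$. Define
$$\Phi(x)=\sqrt{q^\ell/N}\,\Big(\prod_{j\in I}x_j\Big)_{|I|=\ell}\in\mathbb R^N .$$
Maclaurin's inequality gives $\|\Phi(x)\|\le\|x\|^\ell$.

For $z\in\{\pm1\}^{q\times N}$, let $G_z(w)=y^\top z\,\Phi(x)/\sqrt q$, a homogeneous polynomial of degree $K$. Call $z$ *good* if $|G_z|\le6K$ on the unit ball. Set $h_z=G_z/(6K^3)$ for good $z$, and $h_z=0$ otherwise. By (T1), $\|\nabla h_z\|\le1$ and $\|\nabla^2h_z\|\le1$ on the ball.

Also by (T1), the supremum of $|G_z|$ is at most twice its maximum on a $1/(2K)$-net. For uniform $z$, Hoeffding's inequality and (T5) give
$$\Pr[z\text{ is not good}]\le2(5K)^{2q}e^{-9K^2q/2}\le2e^{-13}.\tag{2}$$

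Choose the parameters
$$\gamma=1-\frac1{2K},\qquad\kappa=\frac{\gamma^\ell}{6K^3},\qquad\lambda=\frac\kappa{25},\qquad p=\frac{6\cdot2500^2\,\alpha}{\kappa^4}.$$
Since $\gamma^\ell\ge1/2$, we have $p=O(K^{12}\alpha)$. Assume $\alpha\le c\,\ell^{-12}$, so that $p\le1/4$.

Draw $v$ uniformly from $\{\pm q^{-1/2}\}^q$. Put $w_0=(\gamma v,0)$ and $\phi=\Phi(v)$, a unit vector. Independently, draw $\Theta\in\mathbb R^{q\times N}$ with i.i.d. entries of density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$. Given $(\Theta,v)$, each client has one of three types:

| Type | Probability | Loss |
|---|---|---|
| null | $1-2p$ | $0$ |
| location | $p$ | $\frac13\big(\frac12\lVert w\rVert^2-2\langle w_0,w\rangle\big)$ |
| matrix | $p$ | $f_z=\frac13\big(\frac12\lVert w\rVert^2+\lambda h_z(w)\big)$ |

A matrix client draws $z$ with independent entries and $\mathbb E[z\mid\Theta]=\Theta$. All these losses belong to $\mathcal P_\ell$. Expectations below include $(\Theta,v)$.

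**Lemma 2.** An $\alpha$-accurate protocol yields a bounded estimator $Y$, a function of its output, with $\mathbb E\|Y-\Theta\phi\|^2\le q/100$.

*Proof.* Let $\bar h=\mathbb E[h_z\mid\Theta]$. Up to an additive constant,
$$F(w)=\frac p3\big(\|w-w_0\|^2+\lambda\bar h(w)\big).$$
This function is $(p/3)$-strongly convex on the ball. First-order optimality shows that its minimizer $w^*=(x^*,y^*)$ satisfies $\|w^*-w_0\|\le\lambda/2\le1/(4K)$. Hence $\|w^*\|\le1-1/(4K)$. The gradient vanishes at $w^*$, so $y^*=-\frac\lambda2\nabla_y\bar h(w^*)$.

Put $\psi=\nabla_y\bar h(w_0)/\kappa$. Then $\|\psi\|\le1/\kappa$, and
$$\Big\|-\frac{2y^*}{\lambda\kappa}-\psi\Big\|\le\frac\lambda{2\kappa}=\frac1{50}.$$
Let $\hat\psi$ be the projection of $-2\hat y/(\lambda\kappa)$ onto the ball of radius $1/\kappa$. Let $t=\min\{\|\hat w-w^*\|,1/(4K)\}$. Then
$$\|\hat\psi-\psi\|\le\frac1{50}+\frac{50t}{\kappa^2},$$
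where in the case $t=1/(4K)$ we use $\|\hat\psi-\psi\|\le2/\kappa$. Strong convexity gives
$$F(\hat w)-F(w^*)\ge pt^2/6.\tag{3}$$
So $\mathbb Et^2\le6\alpha/p$, and $\hat\psi-\psi$ has root mean square at most $2/50$.

Finally, $\Theta\phi-\sqrt q\,\psi=\mathbb E[z\phi\,\mathbf 1\{z\text{ not good}\}\mid\Theta,v]$. Marginally, $z$ is uniform and independent of $v$. Also $\mathbb E_v\|z\phi\|^2=q$, because $\mathbb E\phi\phi^\top=I/N$. By Jensen's inequality and (2), $\psi-\Theta\phi/\sqrt q$ has root mean square below $1/50$. Take $Y=\sqrt q\,\hat\psi$. ∎

**Step 2. Bound the information in one conversation.**

Fix $(\Theta,v,R)$, and let $u_i$ be the conversation of client $i$. Let $Q_i(u\mid f)$ be the probability that a client with loss $f$ gives the replies in $u$ when fed the messages in $u$. Then
$$\Pr[u_i=u\mid f_i=f]=\omega_i(u)\,Q_i(u\mid f).$$
Here $\omega_i(u)\le1$ is the probability that the rest of the system sends exactly those messages when fed those replies. For real-valued replies, read $Q_i$ as a density and sums as integrals.

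Put $L_i(u)=\mathbb E_fQ_i(u\mid f)$ and $\bar\sigma_i=\nabla_\Theta\log L_i(u_i)$. Let $\mathbb E_i$ denote expectation given that client $i$ is null.

**Lemma 3.** In a private protocol, there is a positive semidefinite $N\times N$ matrix $J_i$, a function of $(\Theta,R,u_i)$ alone, such that $\operatorname{tr}J_i\le1$ and
$$\mathbb E\|\bar\sigma_i\phi\|^2\le12p^2\epsilon^2\,\mathbb E_i[\phi^\top J_i\phi].$$

*Proof.* Let $\Lambda_u(z)=Q_i(u\mid f_z)/Q_i(u\mid0)$ and $\Gamma(u)=\nabla_\Theta\mathbb E[\Lambda_u(z)\mid\Theta]$. Neither depends on $v$. We have
$$\nabla_\Theta L_i(u)=p\,Q_i(u\mid0)\,\Gamma(u),\qquad L_i(u)\ge Q_i(u\mid0)/2.$$
Consequently,
$$\mathbb E\|\bar\sigma_i\phi\|^2=\mathbb E\sum_u\omega_i(u)\frac{\|\nabla_\Theta L_i(u)\,\phi\|^2}{L_i(u)}\le2p^2\,\mathbb E_i\|\Gamma(u_i)\phi\|^2.$$
The entries of $\Gamma(u)$ are $\mathbb E_z[(\Lambda_u-1)(z_{jI}-\Theta_{jI})]/(1-\Theta_{jI}^2)$. The functions $(z_{jI}-\Theta_{jI})/(1-\Theta_{jI}^2)^{1/2}$ are orthonormal, so Bessel's inequality gives
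$$\|\Gamma(u)\|_F^2\le\tfrac43\,\mathbb E_z(\Lambda_u-1)^2.$$

For returning clients, $|\Lambda_u-1|\le2\epsilon$. Take $J_i=\Gamma(u_i)^\top\Gamma(u_i)/(6\epsilon^2)$.

For single-visit clients, let $J_i$ be the average of this matrix over the reply of a null client to the message in $u_i$. The Rényi bound of order two bounds the average of $(\Lambda_u-1)^2$ by $e^{\epsilon^2}-1\le2\epsilon^2$. Hence $\operatorname{tr}J_i\le1$ again. ∎

**Step 3. Bound how well the download can aim this information.**

**Lemma 4.** $\mathbb E_i[\phi^\top J_i\phi]\le2\,(44/q)^\ell\,\mathbb E(b_i+\ell)^\ell$.

*Proof.* First fix a positive semidefinite $J$ with trace at most 1, and put $W(v,J)=q(\phi^\top J\phi)^{1/\ell}$. For a unit vector $\xi$, the function $\langle\xi,\phi\rangle$ has degree $\ell$ in $v$ and second moment $1/N$. Diagonalize $J$, and use (T3) and $N\ge(q/\ell)^\ell$. This gives
$$\|\phi^\top J\phi\|_{L^s}\le(2s\ell/q)^\ell\qquad(s\ge1).$$
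So $\|W\|_{L^t}\le2t$ and $\Pr[W>2et]\le e^{-t}$ for all $t\ge\ell$. Integrating this tail gives
$$\mathbb E_v\,e^{W(v,J)/(4e)}\le2e^{\ell/2}.\tag{4}$$

Now let $W_i=W(v,J_i)$, and let $b(u)$ be the download in conversation $u$. There are at most $4^b$ message sequences of total length $b$. For each of them, $Q_i(\cdot\mid0)$ sums to at most one. Therefore $\sum_u8^{-b(u)}Q_i(u\mid0)\le2$.

In the law of a null client's conversation, only $\omega_i$ depends on $v$. Bounding it by one and applying (4),
$$\mathbb E_i\big[8^{-b_i}e^{W_i/(4e)}\big]\le\mathbb E_{\Theta,R}\sum_u8^{-b(u)}Q_i(u\mid0)\,\mathbb E_v\,e^{W(v,J_i(u))/(4e)}\le4e^{\ell/2}.$$
Thus $D=W_i/(4e)-3(b_i+\ell)$ satisfies $\mathbb E_ie^D\le1$, which implies $\mathbb E_iD_+^\ell\le\ell!\le\ell^\ell$. Minkowski's inequality gives
$$\mathbb E_iW_i^\ell\le(16e)^\ell\,\mathbb E_i(b_i+\ell)^\ell.$$
To finish, use $16e<44$ and the fact that client $i$ is null with probability at least $1/2$. ∎

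**Step 4. Add up the clients.**

**Theorem 3.** Let $1\le\ell\le d/2$ and $\alpha\le c\,\ell^{-12}$. For every private protocol that is $\alpha$-accurate on $\mathcal P_\ell$, some distribution of losses satisfies
$$\sum_{i=1}^n\mathbb E(b_i+\ell)^\ell\ge n_0\,(cd)^\ell.$$
Consequently, if each client may download at most $b$ bits and $\ell\le b\le d$, the optimal number of clients is $n_0\cdot\Theta(d/b)^\ell$.

*Proof.* We use the van Trees method (Gill and Levit 1995). Let $\sigma_0$ be the gradient of the log prior density of $\Theta$. For $i\ge1$, let $\sigma_i$ be the gradient in $\Theta$ of the log probability of client $i$'s draw, meaning its type and, if present, its matrix $z$.

Given the draws and $v$, the law of $Y$ does not depend on $\Theta$. The prior density vanishes on the boundary. Integration by parts in each row of $\Theta$ therefore gives
$$\mathbb E\Big\langle Y-\Theta\phi,\ \sum_{i=0}^n\sigma_i\phi\Big\rangle=q.\tag{5}$$
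Also $\mathbb E\|\sigma_0\phi\|^2=4\pi^2q$.

Condition on $(\Theta,v,R)$ and on the whole transcript, including the output. The probability of a transcript given the draws is a server factor times $\prod_iQ_i(u_i\mid f_i)$. So the draws remain independent, and the conditional mean of $\sigma_i$ is $\bar\sigma_i$. We may thus replace $\sigma_i$ by $\bar\sigma_i$ in (5) for $i\ge1$.

Conditional independence also gives $\mathbb E\langle\bar\sigma_i\phi,\bar\sigma_j\phi\rangle=\mathbb E\langle\sigma_i\phi,\sigma_j\phi\rangle=0$ for $i\ne j$. Each $\bar\sigma_i$ has mean zero given $(\Theta,v)$, so its cross term with $\sigma_0$ vanishes too. By Cauchy–Schwarz and Lemma 2,
$$100q\le4\pi^2q+\sum_i\mathbb E\|\bar\sigma_i\phi\|^2.$$
Lemmas 3 and 4 now give
$$\sum_i\mathbb E(b_i+\ell)^\ell\ge\frac{2q}{p^2\epsilon^2}\Big(\frac q{44}\Big)^\ell.\tag{6}$$
Take $q=\lfloor d/2\rfloor$, and absorb $K^{24}\le2^{24\ell}$ into $c^\ell$. Some $(\Theta,v)$ attains at least the average. The last assertion follows from $b+\ell\le2b$ and Theorem 2. ∎

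Two cases deserve mention. For $\ell=1$, every private protocol that is accurate on all of $\mathcal P_1$ has total download $\Omega(dn_0)$. This includes any client-level private variant of DPSFL, whatever its sketch size, *top-k* parameter and clipping rule. At the other end, take $\ell=b$ to be a small constant multiple of $d$. Then learning $\mathcal S$ to accuracy $cd^{-12}$ with $b$-bit downloads requires $e^{\Omega(d)}$ clients.

### 6.2 Secure Aggregation

In a **Gaussian aggregation protocol**, the clients form fixed disjoint cohorts, which are visited once and in order. Each client receives its own message and computes any vector of norm at most 1. The server sees only the cohort's sum plus fresh $\mathcal N(0,(2/\epsilon)^2I)$ noise. This gives $(\epsilon^2/2)$-zCDP.

**Theorem 4.** Let $\ell\le\min\{b,d/2\}$ and $\alpha\le c\,\ell^{-12}$. A Gaussian aggregation protocol that is $\alpha$-accurate on $\mathcal P_\ell$, with downloads of at most $b$ bits, needs $n\ge\sqrt{n_0}\,(cd/b)^{\ell/2}$ clients.

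*Proof.* We treat the terms of (5) separately, as in the score attack (Cai, Wang and Zhang 2023). Regard client $i$'s vector plus the entire noise of its cohort as a single-visit reply. This reply is $(\epsilon^2/2)$-zCDP, so Lemmas 3 and 4 apply to it.

Condition on this reply, on $(\Theta,v,R)$, on the server's coins, on the other clients' draws and coins, and on the other cohorts' noise. These determine $Y$ and the message to client $i$. The conditional mean of $\sigma_i$ is $\bar\sigma_i$. Applying Cauchy–Schwarz to each term of (5) yields
$$10\sqrt q\le2\pi\sqrt q+n\sqrt{24}\,p\epsilon\,(88b/q)^{\ell/2}.$$
Take $q=\lfloor d/2\rfloor$. ∎

A trusted curator needs $O(\alpha^{-2}+\sqrt{n_0})$ clients (Feldman, Koren and Talwar 2020). When the second term dominates, a Gaussian aggregation protocol can match this only if $b=\Omega(d)$, even for quadratics.

## 7 Beyond Polynomial Losses

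### 7.1 Adapting the Clipping Threshold to the Download

Rounding the model to accuracy $\alpha$ costs $O(d\log(1/\alpha))$ bits per client. We remove the logarithm by giving a precise model to only a few clients and clipping their replies at a smaller threshold. The estimator is a randomized multilevel estimator (Rhee and Glynn 2015).

Let $w^{(j)}$ be $w$ with each coordinate rounded toward zero to a multiple of $2^{-j}/\sqrt d$.

**Algorithm 3 (one round).**

1. Draw a public level $j\ge0$ with probability $2^{-j-1}$. The server sends $w_t^{(j)}$, which determines $w_t^{(j-1)}$.
2. The client computes $\nabla f(w_t^{(j)})-\nabla f(w_t^{(j-1)})$, omitting the second term if $j=0$. It applies the one-bit randomizer with $C=2^{-j}$.
3. The server multiplies the estimate by $2^{j+1}$ and takes the step of (T6).

The output is the average iterate.

**Theorem 5.** For $\alpha\le c$, the optimal total download of a private protocol that is $\alpha$-accurate on $\mathcal S$ is $\Theta(d^2/(\epsilon^2\alpha^2))$. Algorithm 3 attains it with $\lceil32n_0\rceil$ clients. Each uploads one bit and downloads at most $4d$ bits in expectation.

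*Proof.* We have $\|w^{(j)}-w^{(j-1)}\|\le2^{-j}$, so clipping is inactive. The expected estimate telescopes to $\nabla F(w_t)$, and its squared norm is at most $32d/\epsilon^2$. Accuracy follows from (T6).

The grid cubes centered at the possible values of $w^{(j)}$ are disjoint and lie in the ball of radius $3/2$. By (T5), there are at most $(8\cdot2^j)^d$ of them. The expected download is thus at most $\mathbb E(j+3)d=4d$. The lower bound is Theorem 3 with $\ell=1$. ∎

### 7.2 A Fixed Sketch for Flat Objectives

In this subsection, the losses are convex, 1-Lipschitz and 1-smooth on all of $\mathbb R^d$. We assume $\operatorname{tr}\nabla^2F\le r$ almost everywhere, for a known $r\ge1$. The output may lie anywhere in $\mathbb R^d$, and it is still compared with $\min_BF$. For a standard Gaussian vector $Z$, the heat equation gives
$$\mathbb EF(w+sZ)\le F(w)+rs^2/2.\tag{7}$$

Let $M=\lceil300r/\alpha\rceil$. Draw one public matrix $S\in\mathbb R^{M\times d}$ with i.i.d. $\mathcal N(0,1/M)$ entries, and put $H_f(\theta)=f(S^\top\theta)$. The server keeps $\theta_t\in\mathbb R^M$ in the ball of radius 2.

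**Algorithm 4 (one round).**

1. Draw a public vector $U$ uniformly from the centered cube of side $M^{-1/2}$. The server sends the point of $M^{-1/2}\mathbb Z^M$ nearest to $\theta_t+U$.
2. The client subtracts $U$ and obtains $\hat\theta_t=\theta_t+\xi_t$. It applies the one-bit randomizer in $\mathbb R^M$ to the sketched gradient $\nabla H_f(\hat\theta_t)$, with $C=42$.
3. The server takes the step of (T6).

The output is the average of the $S^\top\hat\theta_t$. As usual with subtractive dithering, $\xi_t$ is uniform on the cube and independent of $(S,\theta_t)$. The transmitted point has norm at most 3, so $4M$ bits describe it, by (T5).

The iterates depend on $S$, and $S$ can stretch some vectors by a factor of about $\sqrt{d/M}$. We therefore need a bound on the impact of clipping that holds for all iterates at once.

**Lemma 5.** Let $\beta(S)=\mathbb E_f\big(\sup_{\|\theta\|\le3}\|\nabla H_f(\theta)\|-42\big)_+$. Then $\mathbb E\beta(S)\le35r/M$.

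*Proof.* We use the net argument behind Dvoretzky's theorem. The function $\tilde f(w)=f(w)-f(0)-\langle\nabla f(0),w\rangle$ is nonnegative, convex and 2-Lipschitz. Take a $1/2$-net of the unit sphere, with at most $5^M$ points, and scale it by 8. The convex hull of the resulting set $V$ contains the ball of radius 4. By convexity and nonnegativity, every $\theta$ with $\|\theta\|\le3$ satisfies
$$\|\nabla H_f(\theta)\|\le\|S\nabla f(0)\|+\max_{\theta'\in V}\tilde f(S^\top\theta').$$

Each term of the maximum has mean $\nu_f=\mathbb E_Z\tilde f(8Z/\sqrt M)$. By (T4),
$$\mathbb E_S\Big(\max_{\theta'\in V}\tilde f(S^\top\theta')-\nu_f-40\Big)_+\le5^M\int_{40}^\infty e^{-Mt^2/512}\,dt\le\frac2M .$$
Similarly, $\mathbb E_S(\|S\nabla f(0)\|-2)_+\le1/M$. Finally, (7) gives $\mathbb E_f\nu_f\le32r/M$. ∎

**Theorem 6.** Under the assumptions of this subsection, let $\alpha\le c$ and $m=\min\{d,r/\alpha\}$. The optimal total download of a private $\alpha$-accurate protocol is $\Theta(m^2/(\epsilon^2\alpha^2))$. It is attained with $O(m/(\epsilon^2\alpha^2))$ clients, each uploading one bit and downloading $O(m)$ bits in expectation.

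*Proof.* *Upper bound.* If $m=d$, use Algorithm 3. Otherwise use Algorithm 4, and put $H=\mathbb E_fH_f$.

Write a minimizer of $F$ on $B$ as $w^*=\|w^*\|e$ with $\|e\|=1$, and let $a=Se$. Set $\theta^*=\|w^*\|a/\|a\|^2$ if $\|a\|\ge1/2$, and $\theta^*=0$ otherwise. By Chebyshev's inequality, the second case has probability at most $4/M$. With $S'=S(I-ee^\top)$, which is independent of $a$,
$$S^\top(\theta^*+\xi_t)=w^*\mathbf 1\{\|a\|\ge1/2\}+\langle a,\xi_t\rangle e+S'^\top(\theta^*+\xi_t).$$

Given $(a,\xi_t)$, the last term is a centered Gaussian with covariance at most $25I/(4M)$. By Jensen's inequality and (7), it increases $\mathbb EF$ by at most $25r/(8M)$. Given $a$, the middle term is centered, so smoothness bounds its effect by $1/(24M)$. The indicator costs at most $4/M$. Hence
$$\mathbb EH(\theta^*+\xi_t)\le F(w^*)+8r/M.$$

Convexity gives $H(\hat\theta_t)-H(\theta^*+\xi_t)\le\langle\nabla H(\hat\theta_t),\theta_t-\theta^*\rangle$. The client is new, so its estimate has conditional bias at most $\beta(S)$. Also $\|\theta_t-\theta^*\|\le4$. By Lemma 5 and (T6), the excess risk is at most
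$$\frac{148r}M+\frac{84\sqrt{8M}}{\epsilon\sqrt n}.$$
This is at most $\alpha$ for $n=O(M/(\epsilon^2\alpha^2))$.

*Lower bound.* Use the instance of Section 6 with $\ell=1$ and $q=\min\{\lfloor d/2\rfloor,\lfloor r/(3p)\rfloor\}$. Then $q\ge1$ and $q\ge cm$. Replace each quadratic $f$ on $\mathbb R^{2q}$ by
$$\inf_{w'}\{f(w')+\|w-w'\|\}.$$
This infimal convolution is convex, 1-Lipschitz and $(2/3)$-smooth, and it equals $f$ on the unit ball. Thus $\operatorname{tr}\nabla^2F\le3pq\le r$.

The ball of radius $1/(4K)$ around $w^*$ lies in the unit ball. By convexity, (3) therefore holds for every output, so Lemma 2 and (6) remain valid. They give a total download of $\Omega(m^2/(\epsilon^2\alpha^2))$. ∎

## 8 Conclusion

Under local privacy, an upload can be reduced to one bit at constant cost. Reducing the download to $b$ bits costs a factor $\Theta(d/b)^\ell$ in clients for polynomial losses of degree $\ell+1$. In MSFL, this factor is the mean square of the clipping threshold, and no private protocol improves on it by more than $2^{O(\ell)}$. For flat unconstrained objectives, a fixed sketch makes both directions independent of the model size.

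The lower bounds are worst-case and do not assume heavy gradient coordinates. They count every client's download separately, and the upper bounds use free public randomness. A matching upper bound for secure aggregation, and the corresponding exchange rate for nonconvex losses, are not determined here.
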